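# Counting Hardy–Weinberg populations with few loci

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loci selection in model-based clustering aims at all the loci where the populations differ. We ask how many of them must be kept for the number of populations, and the populations themselves, to remain unchanged.

We answer exactly, with no assumption on the allele frequencies. A mixture of diploid Hardy–Weinberg populations, finite or not, is a mixture of $m$ populations as soon as this is true of each of its marginals on $m$ loci. Hence $K$ populations can always be counted on $K-1$ loci. All their possible parameter values are determined by $2K-2$ loci, and by $K-1$ loci in polyploids. These numbers are optimal. The criterion is stable under perturbation, with an exponent that does not depend on the number $L$ of loci. A procedure that fits no mixture and runs in time linear in $L$ finds the $2K-2$ loci. It is consistent when $\ln L=o(n)$, where $n$ is the sample size.

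**Keywords:** Model-based clustering, loci selection, identifiability, truncated moment problem, population genetics.

## 1. Introduction

A sample of genotypes often comes from several populations whose number and boundaries are unknown. The usual description, as in *Pritchard et al.* (2000) [14], is a mixture of populations in Hardy–Weinberg and linkage equilibrium. *Toussile and Gassiat* (2008) [16] attach two parameters to such a distribution $P$: the least number $K(P)$ of populations, and the least set $S(P)$ of loci that carries the structure. They prove that the BIC estimates both consistently. For later work on this selection problem, see *Bontemps and Toussile* (2013) [4] and *Fop and Murphy* (2018) [8].

The set $S(P)$ contains every locus at which two populations differ, so it may be the whole genome. How much of it is needed to preserve $K(P)$? More generally, if every small set of loci can be explained by $m$ populations, can all the loci together be so explained? For $m=1$ the answer is the effect of *Wahlund* (1928) [17]: a mixture with no excess of homozygotes at any locus is a single population. For haploid data the answer is negative, already for $m=1$.

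Most related results assume that the parameters are well placed. *Allman et al.* (2009) [1] treat generic parameters. *Tahmasebi et al.* (2018) [15] and *Gordon et al.* (2024) [9] require variables that each separate all the components. *Lovitz and Petrov* (2023) [13] require inequalities of Kruskal type.

Three results are closer to our question. *Draisma and Kuttler* (2014) [7] show that border rank at most $m$ is decided by the contractions of a tensor to a bounded number of factors, with no explicit bound. *Chen and Moitra* (2019) [5] show that two mixtures already known to have $m$ product components are distinguished by moments of order $O(m)$. *Gordon and Schulman* (2022) [10] show that $K$ linearly independent product distributions remain independent on some $K-1$ variables. However, linear rank only bounds the number of populations from below, as in *Kasahara and Shimotsu* (2014) [11]. At a single locus, $K(P)$ is a completely positive rank [2] and can be quadratic in the linear rank. A set of loci can also preserve the rank and lose a population (Section 4.2).

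In this article, we treat $K(P)$ itself, for every mixture, identifiable or not. The main result, Theorem 2.1, says that $K(P)\le m$ is decided by the marginals on $m$ loci. Its proof rests on an additivity property of $K(P)$, in which the two copies of each locus are used to build orthogonal functions.

Section 2 contains the model, the selection procedure and the exact results. Stability and consistency are proved in Section 3. The examples of Section 4 show that the bounds are attained.

## 2. Model and methods

### 2.1. Notations

Individuals are typed at the loci of $\mathcal L=\{1,\dots,L\}$, and each locus has at most $A$ alleles. A *panel* is a subset of $\mathcal L$. A population is a point $\alpha=(\alpha_l)_{l\in\mathcal L}$, where $\alpha_l=(\alpha_{l,a})_a$ is the vector of allele frequencies at locus $l$. Each individual carries $d\ge2$ copies of each locus, and $d=2$ is the diploid case. Within a population we assume that

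- $(\mathcal H_1)$: the $d$ copies of locus $l$ are independent draws from $\alpha_l$;
- $(\mathcal H_2)$: distinct loci are independent.

Let $g(\alpha_l)$ be the multinomial law of the unordered genotype at locus $l$. A *mixture* is a distribution
$$P=\int\bigotimes_{l\in\mathcal L} g(\alpha_l)\,d\mu(\alpha),\tag{1}$$
where $\mu$ is a probability measure with finite support. We call $\mu$ a *representation* of $P$. Its atoms are the populations and its weights are the proportions $\pi$. By Carathéodory's theorem, allowing arbitrary probability measures in (1) gives the same set of distributions. So continuous clines and the admixture model of [14] are covered.

Following [16], $K(P)$ is the least number of atoms of a representation. Representations with $K(P)$ atoms are called *minimal*. We write $\mathcal M_m$ for the compact set of mixtures with $K(P)\le m$, on whichever panel is under discussion. The marginal of $P$ on a panel $T$ is $P_T$. The number $K(P_T)$ is nondecreasing in $T$, and $K(P_\emptyset)=1$.

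Let $\mathcal Q_T$ be the space of polynomials in $(\alpha_l)_{l\in T}$ of degree at most $d$ in each $\alpha_l$. Let $\mathcal A_T$ be the subspace with degree at most $1$ in each $\alpha_l$. We shall use two facts.

- **(F1)** Two measures $\mu,\nu$ give the same mixture on $T$ if and only if they give the same integral to every element of $\mathcal Q_T$. Indeed, since $\sum_a\alpha_{l,a}=1$, the genotype probabilities span $\mathcal Q_T$.
- **(F2)** In that case, any $h\in\mathcal A_T$ that vanishes on the atoms of $\mu$ vanishes on those of $\nu$. This is (F1) applied to $h^2$.

Let $Z$ be a finite family of populations, possibly with repetitions. We denote by $V(Z)$ the set of loci at which its members are not all equal. We denote by $W_T\subseteq\mathbb R^Z$ the space of restrictions to $Z$ of the elements of $\mathcal A_T$.

We say that $Z$ *splits* if $W_{\mathcal L}$ is stable under multiplication by the indicator of a nonempty proper subfamily. Then $W_{\mathcal L}$ is the direct sum of the corresponding spaces for this subfamily and its complement.

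Part (i) of the next lemma is essentially in [10], and part (ii) is a weak form of the splitting theorem of [13]. We include the short proof.

**Lemma 2.1.**

*(i) If $l\notin T$ and $W_{T\cup\{l\}}=W_T$, then for every $T'\supseteq T$ the space $W_{T'}$ is stable under multiplication by each $\alpha_{l,a}$.*

*(ii) If $Z$ does not split, then $|V(Z)|+1\le\dim W_{\mathcal L}$.*

*(iii) Every $Z$ has a partition into nonempty parts $Z_i$ with $\sum_i(|V(Z_i)|+1)\le\dim W_{\mathcal L}$.*

**Proof of Lemma 2.1.** (i) We have $\alpha_{l,a}W_T\subseteq W_T$. The space $W_{T'}$ is spanned by products of an element of $W_T$ and an element of $W_{T'\setminus T}$, so it is stable too.

(ii) Start from $W_\emptyset$, of dimension $1$, and add the loci of $V(Z)$ one at a time. Suppose that the dimension fails to increase at $l$. By (i), $W_{\mathcal L}$ is stable under multiplication by a nonconstant function $\alpha_{l,a}$, hence by every polynomial in it. One such polynomial is the indicator of a level set, so $Z$ splits.

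(iii) Split $Z$ as long as possible, and apply (ii) to each part. ∎

When $Z$ is the set of atoms of a representation $\mu$ of $P$, we put $r(T)=\dim W_T$ and $r=r(\mathcal L)$. This is the rank of the form $\int hh'\,d\mu$ on $\mathcal A_T$. By (F1) it depends only on $P_T$, and therefore
$$r(T)\le K(P_T).\tag{2}$$

### 2.2. Loci selection procedure

To *scan* a set $U$ of loci, start from $R=\emptyset$, visit the loci $l\in U$ in increasing order, and add $l$ to $R$ if $r(R\cup\{l\})>r(R)$. At every stage $|R|\le r(R)-1$. By Lemma 2.1(i), the final space $W_R$ is stable under multiplication by the frequencies of every rejected locus. Hence $W_R=W_U$.

The procedure consists of two scans.

- **Step 1.** Scan $\mathcal L$, obtaining $R$.
- **Step 2.** Scan $\mathcal L\setminus R$, obtaining $R'$. Return $T^*=R\cup R'$.

To carry out a scan, maintain a basis $\mathcal B$ of $W_R$ made of monomials, starting from $\{1\}$. At locus $l$, the candidates are the products $u\alpha_{l,a}$, where $u$ runs through the basis held on arrival at $l$. Add each candidate in turn to $\mathcal B$ if the enlarged Gram matrix $(\int uv\,d\mu)$ is nonsingular. Keep $l$ if a candidate has been added.

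The entries of these matrices are observable. Order the copies of each locus at random, independently across loci. Then $\int uv\,d\mu$ is the probability that the first copies carry the alleles named in $u$ and the second copies carry those named in $v$.

### 2.3. Identifiability

#### 2.3.1. The number of populations

**Theorem 2.1.** *Let $P$ be a mixture and $m\ge1$. Every panel that is minimal, for inclusion, among those with $K(P_T)>m$ has at most $m$ loci. In particular,*
$$P\in\mathcal M_m\iff P_T\in\mathcal M_m\ \text{ for every panel } T \text{ with } |T|\le m.$$

Taking $m=K(P)-1$ gives a statement about backward selection. Remove loci one at a time, in any order, for as long as this can be done without lowering the number of populations. Then at most $K(P)-1$ loci remain.

The proof also gives information on the parameters, for which we need a definition.

**Definition 2.1.** A panel $T$ is *sufficient* for $P$ if $K(P_T)=K(P)$ and each minimal representation of $P_T$ is the marginal of exactly one minimal representation of $P$.

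The main step is the following proposition. When all the parts are single atoms, its hypothesis is the "not all equal" condition of [10].

**Proposition 2.1.** *Let the atoms of a representation $\mu$ of $P$ be partitioned into nonempty parts $Z_1,\dots,Z_B$. Put $V_i=V(Z_i)$ and $Z_I=\bigcup_{i\in I}Z_i$. Let $T$ be a panel that contains every $V_i$ and satisfies*
$$|V(Z_I)\cap T|+1\ \ge\ \sum_{i\in I}(|V_i|+1)\qquad\text{for all nonempty } I\subseteq\{1,\dots,B\}.\tag{3}$$
*Then $K(P_T)=K(P)$. If $d\ge3$, then $T$ is sufficient.*

**Proof of Proposition 2.1.** For $l\notin V_i$, let $\beta_{i,l}$ be the common value of $\alpha_l$ on $Z_i$. For a population $y$ on $T$, define a population $\rho_i(y)$ on $\mathcal L$ by
$$\rho_i(y)_l=y_l\quad(l\in V_i),\qquad \rho_i(y)_l=\beta_{i,l}\quad(l\notin V_i).$$
Let $\nu$ be a minimal representation of $P_T$. We build a representation of $P$ with no more atoms than $\nu$.

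*Step 1: separating the parts.* For $i\ne j$, let
$$D_{ij}=\{l\in T\setminus(V_i\cup V_j):\ \beta_{i,l}\ne\beta_{j,l}\}.$$
Fix $i$, and let $I$ be a set of other indices. Every locus of $V(Z_{I\cup\{i\}})\cap T$ lies in $V_i$, or in some $V_j$ or $D_{ij}$ with $j\in I$. So (3) gives $|\bigcup_{j\in I}D_{ij}|\ge|I|$.

By Hall's marriage theorem, there are distinct loci $l_j\in D_{ij}$, for $j\neq i$. For each $j$, take an affine function of $\alpha_{l_j}$ equal to $1$ at $\beta_{i,l_j}$ and to $0$ at $\beta_{j,l_j}$. Let $\varphi_i$ be their product. Then $\varphi_i\in\mathcal A_{T\setminus V_i}$, and on the atoms of $\mu$ it is the indicator of $Z_i$. Moreover,
$$\varphi_i(\rho_j(y))=\mathbf 1_{i=j}\quad\text{for every } y.\tag{4}$$

For $h\in\mathcal A_T$, the function $h-\sum_i\varphi_i\cdot(h\circ\rho_i)$ belongs to $\mathcal A_T$ and vanishes on the atoms of $\mu$. By (F2), every atom $y$ of $\nu$ satisfies
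$$h(y)=\sum_i\varphi_i(y)\,h(\rho_i(y))\qquad\text{for all }h\in\mathcal A_T.\tag{5}$$

*Step 2: atoms shared by two parts.* We claim that if $i\ne j$ and $y$ is an atom of $\nu$ with $\varphi_i(y)\varphi_j(y)\ne0$, then $\rho_i(y)$ is a point $z_{ij}$ that depends only on $i$ and $j$.

Let $I=\{k:\varphi_k(y)\ne0\}$. On the panel $T$, consider the family $Y$ formed by $y$ and the $\rho_k(y)$, $k\in I$. By (4) and (5), its space $W_T$ is a hyperplane of $\mathbb R^{|I|+1}$ whose normal vector has no zero entry. If this hyperplane were stable under multiplication by a nontrivial indicator, its normal line would be stable too, which is impossible. So $Y$ does not split. By Lemma 2.1(ii), the set $E=V(Y)\subseteq T$ has at most $|I|-1$ elements.

If $l\in T$ lies neither in $E$ nor in any $V_k$ with $k\in I$, then $\beta_{k,l}=y_l$ for all $k\in I$. Hence
$$V(Z_I)\cap T\ \subseteq\ E\cup\bigcup_{k\in I}V_k .$$
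By (3), the left side has at least $|I|-1+\sum_{k\in I}|V_k|$ elements. The sets $E$ and $V_k$, $k\in I$, must therefore be pairwise disjoint.

Thus a locus $l\in V_i$ is in neither $E$ nor $V_j$, and $y_l=\rho_j(y)_l=\beta_{j,l}$. This determines $\rho_i(y)$ and proves the claim.

*Step 3: a representation of $P$.* Let $\nu_i$ be the image of the measure $\varphi_i^2\,\nu$ under $\rho_i$. For $q\in\mathcal Q_{\mathcal L}$, the function $\varphi_i^2\cdot(q\circ\rho_i)$ belongs to $\mathcal Q_T$, because its two factors involve disjoint loci. By (F1),
$$\int q\,d\nu_i=\int\varphi_i^2\,(q\circ\rho_i)\,d\mu=\int_{Z_i}q\,d\mu .$$
So $\nu'=\sum_i\nu_i$ represents $P$.

*Step 4: counting its atoms.* For each $i$ and each atom $z$ of $\nu_i$, define a nonzero element of $L^2(\nu)$ by
$$\psi_{i,z}(y)=\varphi_i(y)\,\mathbf 1_{\rho_i(y)=z}.$$
For a fixed $i$, these functions have disjoint supports. For $i\ne j$, Step 2 shows that on the atoms of $\nu$, the product $\psi_{i,z}\psi_{j,z'}$ is either identically zero or equal to $\varphi_i\varphi_j$. Since
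$$\int\varphi_i\varphi_j\,d\nu=\int\varphi_i\varphi_j\,d\mu=0,$$
the $\psi_{i,z}$ are pairwise orthogonal. Their number is at most $\dim L^2(\nu)=K(P_T)$. So $\nu'$ has at most $K(P_T)$ atoms, and $K(P)=K(P_T)$.

*Step 5: the case $d\ge3$.* As $\nu'$ has at least $K(P)$ atoms, the $\psi_{k,z}$ form a basis of $L^2(\nu)$. Fix $i\ne j$ and a pair $(k,z)$. By symmetry we may assume $j\ne k$. By Step 2, $\varphi_j\psi_{k,z}$ is either zero or $\varphi_j\varphi_k$ on the atoms of $\nu$. Since $d\geq3$,
$$\int\varphi_i\varphi_j\varphi_k\,d\nu=\int\varphi_i\varphi_j\varphi_k\,d\mu=0 .$$
Thus $\varphi_i\varphi_j$ is orthogonal to a basis, and vanishes on the atoms of $\nu$.

Taking $h=1$ in (5), we see that at each atom $y$ one $\varphi_i(y)$ equals $1$ and the others vanish. Then (5) says that $\rho_i(y)$ agrees with $y$ on $T$. So $\nu$ is the marginal of $\nu'$.

Finally, by (F2), the atoms of any representation of $P$ satisfy $\alpha_l=\sum_i\varphi_i(\alpha)\beta_{i,l}$ for $l\notin T$. Such a representation is therefore determined by its marginal on $T$. ∎

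**Lemma 2.2.** *If $L\ge r$, then Proposition 2.1 applies to $T=\mathcal L\setminus\{l\}$ for some locus $l$.*

**Proof of Lemma 2.2.** Take any representation of $P$. Among the partitions of its atoms that minimize $\sum_i(|V_i|+1)$, choose one with the fewest parts. By Lemma 2.1(iii), $\sum_i|V_i|\le r-1<L$. So some locus $l$ lies in no $V_i$.

Merging two or more parts strictly increases the sum. Hence, for $|I|\ge2$,
$$|V(Z_I)|+1\ \ge\ 1+\sum_{i\in I}(|V_i|+1).$$
Removing $l$ lowers the left side by at most $1$, which gives (3). For $|I|=1$, (3) is an equality. ∎

**Proof of Theorem 2.1.** Let $T$ be minimal with $K(P_T)>m$, and suppose that $|T|>m$. There are two cases.

- **Case 1: $r(T)>m$.** Scan $T$, and stop as soon as the rank exceeds $m$. The panel obtained has at most $m$ loci. By (2), it needs more than $m$ populations.
- **Case 2: $r(T)\le m$.** Lemma 2.2, applied to $P_T$, gives a locus $l\in T$ with $K(P_{T\setminus\{l\}})=K(P_T)$.

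Both cases contradict the minimality of $T$. ∎

#### 2.3.2. The proportions and the allele frequencies

**Theorem 2.2.** *Let $P$ be a mixture.*

*(a) The panel $T^*$ of Section 2.2 has at most $2r-2\le 2K(P)-2$ loci and is sufficient. More precisely, every representation of $P_{T^*}$, minimal or not, is the marginal of exactly one representation of $P$, and the two have the same number of atoms.*

*(b) Every sufficient panel that is minimal for inclusion has at most $2r-2$ loci if $d=2$, and at most $r-1\le K(P)-1$ loci if $d\ge3$.*

In particular, $(\pi,\alpha)$ is identifiable from $P$, up to labels, exactly when it is identifiable in the marginal model on $T^*$. The proof of (a) is a flat extension argument in the spirit of *Curto and Fialkow* (1996) [6] and *Laurent and Mourrain* (2009) [12].

**Proof of Theorem 2.2.** (a) Each scan keeps at most $r-1$ loci. Fix a representation $\mu$ of $P$. Group its atoms into classes $Z_b$ according to the value $\beta_b$ of $(\alpha_l)_{l\notin R}$. Since $W_{R'}=W_{\mathcal L\setminus R}$, distinct classes differ at some locus of $R'$.

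The space $W_R$ is stable under multiplication by $\alpha_{l,a}$ for $l\notin R$, hence by the indicator of each class. So for each $u\in\mathcal A_R$ there is $u_b\in\mathcal A_R$ equal to $u\mathbf 1_{Z_b}$ on the atoms of $\mu$.

Let $y$ be an atom of a representation $\nu$ of $P_{T^*}$. By (F2),
$$u(y)=\sum_bu_b(y),\qquad (y_l-\beta_{b,l})\,u_b(y)=0\quad(l\in R').$$
Taking $u=1$ shows that $y$ agrees on $R'$ with some class $b$, which is then unique. For every $u$ we get $u_b(y)=u(y)$, and $u_c(y)=0$ for $c\ne b$. Extend $y$ to a population $\tilde y$ by the values $\beta_{b,l}$, $l\notin T^*$. This defines a measure $\tilde\nu$ with marginal $\nu$ and the same number of atoms.

For $h\in\mathcal A_{\mathcal L}$, let $h^{(c)}\in\mathcal A_R$ be obtained by fixing the loci outside $R$ at $\beta_c$. Put $h^*=\sum_c(h^{(c)})_c\in\mathcal A_R$. Then $h^*=h$ on the atoms of $\mu$, and $h^*(y)=h^{(b)}(y)=h(\tilde y)$. For $h_1,\dots,h_d\in\mathcal A_{\mathcal L}$, it follows that
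$$\int\prod_i h_i\,d\tilde\nu=\int\prod_i h_i^*\,d\nu=\int\prod_i h_i^*\,d\mu=\int\prod_i h_i\,d\mu .$$
These products span $\mathcal Q_{\mathcal L}$, so $\tilde\nu$ represents $P$. By (F2), the relations $\alpha_{l,a}=(\alpha_{l,a})^*$ hold on the atoms of every representation of $P$. This gives uniqueness.

(b) If $T$ is sufficient for $P$ and $T'\subseteq T$ is sufficient for $P_T$, then $T'$ is sufficient for $P$. It remains to apply to $P_T$ part (a) when $d=2$, and Lemma 2.2 when $d\ge3$. ∎

## 3. Stability and consistency

In this section $d=2$, and $\|\cdot\|$ is the $\ell^1$ norm.

### 3.1. Stability

Theorem 2.1 concerns exact fit. To measure approximate fit, put
$$\Delta_m(P)=\max_{|T|\le m}\ \min_{Q\in\mathcal M_m}\|P_T-Q\| .$$
Here each panel is fitted separately, with its own populations and proportions.

**Theorem 3.1.** *There are $C,\gamma>0$, depending only on $m$ and $A$, with the following property. For every $L$ and every mixture $P$ on $L$ loci, there is a single $Q\in\mathcal M_m$ such that*
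$$\max_{|U|\le m}\|P_U-Q_U\|\le C\,\Delta_m(P)^\gamma\qquad\text{and}\qquad\|P-Q\|\le C\,L\,\Delta_m(P)^\gamma .$$

**Proof of Theorem 3.1.** Let $\mu$ represent $P$, and put $\varepsilon=\Delta_m(P)\le2$. The letter $C$ denotes constants that depend only on $m$ and $A$, and "bounded" means bounded by such a constant.

As noted in Section 2.2, the integral of a monomial of $\mathcal Q_T$ is the probability of an event. So if two mixtures are within $\delta$ on $T$, the integrals of an element of $\mathcal Q_T$ differ by at most $\delta$ times the sum of the absolute values of its coefficients.

*Step 1: panels of at most $m^2$ loci.* We use Łojasiewicz's inequality [3, Corollary 2.6.7]. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, then $|f_2|^N\le c|f_1|$ for some constant $c$ and integer $N\ge1$.

The mixtures on a given panel form such a set. By Theorem 2.1, we may take $f_1=\Delta_m$ and for $f_2$ the distance to $\mathcal M_m$. There are finitely many choices of allele numbers for at most $m^2$ loci. Hence, for some $\gamma_0=\gamma_0(m,A)\in(0,1]$, every marginal on at most $m^2$ loci is within $\delta:=C\varepsilon^{\gamma_0}$ of $\mathcal M_m$. We may assume $\delta\ge\varepsilon$.

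*Step 2: a few loci predict the others.* We claim that every set $U$ of loci contains a set $D$ of at most $m-1$ loci with the following property. Each $\alpha_{l,a}$, $l\in U$, is within $C\sqrt\varepsilon$ in $L^2(\mu)$ of an affine function of $(\alpha_{l'})_{l'\in D}$ with bounded coefficients.

We may assume $U\neq\emptyset$. Apply the Gram–Schmidt process with pivoting. Put $f_0=e_0=1$ and $s_0=1$. For $1\le j\le m$, let $f_j$ be a function $\alpha_{l,a}$, $l\in U$, that is farthest from the span of $f_0,\dots,f_{j-1}$. Let $e_j$ be its residual and $s_j$ the norm of $e_j$. Then $s_0\ge\dots\ge s_m$.

By the choice of $f_j$, the coefficient of any $\alpha_{l,a}$ on $e_j$ is at most $1$ in absolute value. We take it to be $0$ if $s_j=0$. So the $e_j$ are affine functions with bounded coefficients, and each $\alpha_{l,a}$ is within $s_m$ of a bounded combination of $f_0,\dots,f_{m-1}$.

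The functions $f_1,\dots,f_m$ involve at most $m$ loci. On these loci, $P$ is within $\varepsilon$ of a mixture with at most $m$ atoms. Some $h=\sum_{j=0}^mb_je_j$ with $\sum_j b_j^2=1$ vanishes on those atoms. Therefore
$$s_m^2\le\sum_jb_j^2s_j^2=\int h^2d\mu\le C\varepsilon,$$
which proves the claim.

*Step 3: construction of $Q$.* Apply Step 2 to $\mathcal L$, obtaining $D_1$, then to $\mathcal L\setminus D_1$, obtaining $D_2$, and so on up to $D_m$. Let $T$ be the union of these disjoint sets. For each $l\notin T$ we have $m$ vector-valued affine predictors $\Lambda_{i,l}$ of $\alpha_l$. The $i$-th depends only on $D_i$, and each has error at most $C\sqrt\delta$ in $L^2(\mu)$.

By Step 1, there is a measure $\nu$ on $T$ with at most $m$ atoms whose mixture is within $\delta$ of $P_T$. Comparing integrals of squares shows that $\Lambda_{i,l}-\Lambda_{1,l}$ has norm at most $C\sqrt\delta$ in $L^2(\nu)$ as well.

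We check that under $\nu$, the vector $\Lambda_{1,l}$ is nearly a probability vector. The same comparison shows that the sum of its coordinates is within $C\sqrt\delta$ of $1$ in $L^2(\nu)$.

Let $x=\alpha_{l,a}$, and let $z$ be the corresponding coordinate of $\Lambda_{1,l}$. For $j\le2m$, replace the $j$ factors of $x^j$, or of $z^j$, by predictors, using each index $i$ at most twice. The result belongs to $\mathcal Q_T$. Hence
$$\Big|\int x^jd\mu-\int z^jd\nu\Big|\le C\sqrt\delta\qquad(j\le2m).$$
Suppose that $z$ is negative at some atom of $\nu$. Let $z_1,\dots,z_p$, with $p<m$, be its nonnegative values on the atoms, and put $F(t)=t\prod_{k\le p}(t-z_k)^2$. Then $F(x)\ge0$, while $F(z)\le-z_-^{2p+1}$ on the atoms of $\nu$, where $z_-=\max(-z,0)$. So $\int z_-^{2p+1}d\nu\le C\sqrt\delta$. By Jensen's inequality,
$$\int z_-\,d\nu\le C\eta,\qquad\text{where }\eta=\delta^{1/(4m-2)}.$$

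Extend each atom $y$ of $\nu$ by giving to each locus $l\notin T$ a probability vector nearest to $\Lambda_{1,l}(y)$. Let $\tilde\nu$ be the resulting measure and $Q\in\mathcal M_m$ its mixture. Under both $\mu$ and $\tilde\nu$, the mean of $\|\alpha_l-\Lambda_{i,l}\|$ is at most $C\eta$, for all $i$ and all $l\notin T$.

Now let $|U|\le m$. We can assign distinct indices $i(l)$ to the loci $l\in U\setminus T$ so that $D_{i(l)}\cap U=\emptyset$. In the probability of a genotype on $U$, replace each such $\alpha_l$ by $\Lambda_{i(l),l}$. This changes both integrals by at most $C\eta$, and gives an element of $\mathcal Q_T$ with bounded coefficients. Thus
$$\|P_U-Q_U\|\le C\eta\qquad(|U|\le m).\tag{6}$$

*Step 4: the whole distribution.* Let $y^1,\dots,y^m$ list the atoms of $\tilde\nu$, with repetitions if needed. Put $\theta_{k,l}=g(\alpha_l)-g(y^k_l)$. We have the telescoping identity
$$\bigotimes_{l>i}g(\alpha_l)=\bigotimes_{l>i}g(y_l^k)+\sum_{j>i}\Big(\bigotimes_{i<l<j}g(y_l^k)\Big)\otimes\theta_{k,j}\otimes\Big(\bigotimes_{l>j}g(\alpha_l)\Big).$$
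Apply it with $i=0$ and $k=1$, then to each last factor with $k=2$, and so on up to $k=m$. This writes $\bigotimes_l g(\alpha_l)$ as a sum of at most $(m+1)L^m$ terms. Each term is the tensor product of some $\theta_{1,l_1}\otimes\dots\otimes\theta_{p,l_p}$, with $0\le p\le m$ and $l_1<\dots<l_p$, and of a probability law on the other loci.

If $p<m$, that law does not depend on $\alpha$. Also, $\theta_{k,l}$ is the image of $g(\alpha_l)$ under a fixed linear map of norm at most $2$. By (6), the integral of the term against $\mu-\tilde\nu$ has norm at most $C\eta$.

If $p=m$, the norm of the term is at most $C\sqrt H$, where
$$H(\alpha)=\prod_{k=1}^m\sum_a(\alpha_{l_k,a}-y^k_{l_k,a})^2 .$$
This polynomial belongs to $\mathcal Q_{\{l_1,\dots,l_m\}}$ and vanishes on the atoms of $\tilde\nu$. So $\int H\,d\mu\le C\eta$ by (6), and the term contributes at most $C\sqrt\eta$.

Hence $\|P-Q\|\le CL^m\sqrt\eta$. Since also $\|P-Q\|\le2$, we get $\|P-Q\|\le CL\,\eta^{1/(2m)}$. Together with (6), this proves the theorem. ∎

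### 3.2. Consistency of the selection procedure

Suppose that $n$ independent individuals are drawn from a mixture $P_0$. Run the procedure of Section 2.2 with each Gram entry replaced by the observed frequency of the corresponding event. Declare a matrix nonsingular when its least singular value exceeds $\tau$. Call the result $\widehat T_n$.

Let $\lambda>0$ be the smaller of the least eigenvalues of the two final Gram matrices in the exact run.

**Theorem 3.2.** *Let $0<\tau<\lambda/2$. With probability at least*
$$1-4LA(r+1)^3\exp\!\big(-2n\tau^2/(r+1)^2\big),$$
*we have $\widehat T_n=T^*$, and the procedure uses $O(LAr^3(n+r))$ arithmetic operations.*

**Proof of Theorem 3.2.** The exact run tests at most $2LAr$ matrices, each of order at most $r+1$. By Hoeffding's inequality, all their entries are estimated within $\tau/(r+1)$ with the stated probability. Their singular values are then estimated within $\tau$.

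On this event every singular matrix is rejected. Every nonsingular one is a principal submatrix of a final Gram matrix, so its least eigenvalue is at least $\lambda>2\tau$, and it is accepted. By induction the two runs coincide. Each test needs $O(r)$ new entries, at cost $O(nr)$ each, and $O(r^3)$ further operations. ∎

For an asymptotic statement, fix finitely many populations, with their proportions, on an infinite sequence of loci. Suppose that the first $L_n$ loci are typed, where $L_n\to\infty$ and $\ln L_n=o(n)$. The exact run keeps boundedly many loci, and its decision at a locus does not depend on later ones. So $T^*$, $\lambda$ and $K_0=K(P_0)$ are eventually constant. With $\tau_n=(\ln(nL_n)/n)^{1/4}$, the probability that $\widehat T_n=T^*$ tends to $1$.

The consistency theorem of [16] states that, on a fixed panel where all genotypes have positive probability, the BIC over $K\le K_{\max}$ and all subsets of loci selects the true number of populations with probability tending to $1$. Assume this positivity on $T^*$, and $2\le K_0\le K_{\max}$. By Theorem 2.2, the BIC computed on $\widehat T_n$ alone is then consistent for $K_0$. It compares at most $2^{2K_0-2}$ subsets of loci instead of $2^{L_n}$.

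## 4. Examples

### 4.1. Optimality of the bounds

Here the loci are biallelic, the $K\ge2$ populations have equal proportions, and "frequency" refers to the first allele.

**The bound $K-1$.** Take $K-1$ loci. Population $0$ has frequency $1/3$ everywhere. For $1\le k<K$, population $k$ has frequency $2/3$ at locus $k$ and $1/3$ elsewhere. The rank is $K$, so $K(P)=K$. Removing locus $k$ merges populations $0$ and $k$. Thus Theorem 2.1 is sharp for every $m$ and $d$, and Theorem 2.2(b) is sharp for $d\ge3$.

**The bound $2K-2$.** Let $d=2$, and add a second locus $k'$ with the same frequencies as locus $k$, for each $k$. Let $x_k,x_k'$ be the frequencies at these two loci, minus $1/3$. By (F2), the atoms of every representation satisfy
$$x_k=x_k',\qquad x_k(x_k'-1/3)=0,\qquad x_jx_k=0\quad(j\ne k).$$
They are therefore among the $K$ given populations. Since the rank is $K$, the representation is unique.

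A panel that omits both $k$ and $k'$ needs fewer than $K$ populations. Suppose that it contains exactly one of them. Then populations $0$ and $k$ differ at that locus only. Replace their frequencies there by $5/12$ and $5/6$, with proportions $8/(5K)$ and $2/(5K)$. The pair keeps its total weight, its mean $1/2$ and its variance $1/36$. We obtain a representation of $P_T$ with at most $K$ atoms that does not extend. So no proper panel is sufficient.

### 4.2. The rank does not count the populations

Take one locus with $2s$ alleles, divided into two groups of $s$. For each pair of alleles from different groups, take a population that carries those two alleles with frequency $1/2$ each. In any representation, a population has at most one allele from each group, so it produces at most one of the $s^2$ heterozygotes. Hence $K(P)=s^2$, whereas $r=2s-1$. This is a classical example for the completely positive rank [2].

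Now take $s=2$, with allele pairs $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$. Add a fifth population fixed for allele $1$, and use proportions $(5,5,5,5,1)/21$. Add a second locus at which the fifth population is fixed for one allele and the other four for another.

There are no heterozygotes at the second locus, so every population of every representation is fixed there. Hence $K(P)=4+1=5$ and $r=3+1=4$.

At the first locus, let $e_1,\dots,e_4$ be the unit vectors and $e_5=e_1$. The matrix $\int\alpha_1\alpha_1^{\top}d\mu$ is proportional to
$$\sum_{i=1}^4(e_i+e_{i+1})(e_i+e_{i+1})^{\top}+\tfrac45e_1e_1^{\top}=\sum_{i=1}^4v_iv_i^{\top},\qquad v_i=\sqrt{\tfrac{i+1}{i}}\,e_i+\sqrt{\tfrac{i}{i+1}}\,e_{i+1}.$$
This matrix has rank $4$, and the right side gives a representation with four populations. So the first locus preserves the rank but loses a population.

### 4.3. Both hypotheses are needed

Let $L\ge2$. For haploid data ($d=1$), take the uniform law on the binary strings of even weight. Every proper marginal is a single population. The whole law needs $2^{L-1}$ populations, because a product law supported on these strings is a point mass.

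For diploid data, take one population with all frequencies $1/2$, and condition on the number of heterozygous loci being even. Every proper marginal is unchanged, but the whole law is not in $\mathcal M_1$. So Theorem 2.1 requires $P$ to be a mixture.

## 5. Discussion

For a mixture with $K(P)=K$, the numbers of loci needed in the worst case are exactly as follows. They depend neither on $L$ nor on the numbers of alleles.

| Ploidy | To preserve $K(P)$ | To preserve all minimal representations |
|---|---|---|
| $d=2$ | $K-1$ | $2K-2$ |
| $d\ge3$ | $K-1$ | $K-1$ |

Theorem 2.1 extends the Wahlund effect from one population to any number: a mixture that needs more than $m$ populations shows this in an $m$-way table of genotypes. Theorem 2.2 reduces identifiability on any number of loci to identifiability on $2K-2$ loci, which are found by linear algebra. The frequencies at all other loci are then given by the polynomials $(\alpha_{l,a})^*$.

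These results concern the distribution and its parameters. Assigning individuals to populations still benefits from every informative locus. The constant $\lambda$ in Theorem 3.2 can be very small, and the procedure has not been tested numerically. The exponent in Theorem 3.1 comes from Łojasiewicz's inequality and is not explicit. Finding its best value remains open.
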